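# Markdown Pricing with Test Markets

Claude

*Autonomous unpublished manuscript*

A retailer that never raises a price can still cut it in a few stores before the others. We determine how much this helps when demand is unknown. The traffic is divided into $K$ zones of fixed sizes. The zones share one demand curve and pool their data, and the price in each zone may only fall.

For every vector of zone sizes, we find the minimax regret up to a polynomial in $K\log T$, in each of the three regimes of Jia, Li and Ravi. In dimension zero, zones do not help. In every finite dimension $d\ge1$, one test zone gives regret $\tilde O(\sqrt T)$ in place of $T^{d/(d+1)}$. In infinite dimension, every additional zone lowers the exponent, and we compute the whole sequence. For Lipschitz revenue it is $\frac34,\frac7{10},\frac{15}{22},\dots$ with unimodality and $1,\frac45,\frac{14}{19},\dots$ without it. Reaching the unconstrained rate takes $\Theta(\log\log T)$ zones of well-chosen sizes, but polynomially many zones of equal size.

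*Key words:* markdown pricing, test markets, demand learning, multi-armed bandits, minimax regret

## 1. Introduction

A seller who cannot raise prices pays for a failed experiment until the season ends. Jia, Li and Ravi, in *Markdown Pricing Under Unknown Parametric Demand Models* (henceforth JLR), measure this cost through the *dimension* $d$ of the demand family. Up to logarithmic factors, the regret is $T^{d/(d+1)}$ for finite $d\geq 1$ and $T^{(2s+1)/(3s+1)}$ for unimodal revenue of sensitivity $s$. For $d=0$ it is of order $\log^2T$. For Lipschitz revenue without unimodality, it is linear.

These bounds assume that all customers see one price. A chain, however, can run price tests in selected stores (Gaur and Fisher 2005). No customer sees a price increase, and a test that goes too far harms only the stores that ran it. This raises our first question.

> **Q1)** How much of the cost of monotonicity do $K$ price zones remove?

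Choosing the size of a test zone involves a trade-off. A large zone is expensive to strand at a bad price. A small zone collects data slowly, and the rest of the chain loses revenue while it waits. Moreover, a zone can descend through the price range only once. So we also ask:

> **Q2)** How large should the zones be, and how many are needed to match unconstrained pricing?

### 1.1. Our Contributions

1. **One test zone removes the dependence on dimension.** For every finite $d\ge1$, a zone with a $T^{-1/2}$ share of the traffic gives regret $\tilde O(\sqrt T)$, and further zones cannot improve this in the worst case. For $d=0$, the $\log^2T$ lower bound holds for any number of zones (Theorems 1 and 2).

2. **A formula for every zoning.** Our main result (Theorem 3) expresses the minimax regret in infinite dimension through a scalar recursion over the sorted zone sizes. Dropping unimodality shifts one index in the formula.

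3. **Optimal and equal zones.** We find the best sizes and the tight exponent for every $K$ (Theorem 4). For unimodal revenue, the exponents decrease strictly from JLR's $\frac{2s+1}{3s+1}$ toward the unconstrained $\frac{s+1}{2s+1}$. We also give the tight rate for up to $T$ equal zones (Theorem 5).

Section 2 gives the model and Section 3 states the policies and results. Sections 4, 5 and 6 contain the proofs for $d=0$, $1\le d<\infty$ and $d=\infty$.

### 1.2. Previous Work

**Dynamic Pricing:** Broder and Rusmevichientong (2012) established the unconstrained parametric rates $\log T$ and $\sqrt T$. Jia et al. (2021) and Chen (2021) proved the markdown rate $T^{3/4}$ for unimodal Lipschitz revenue. These two papers and JLR treat the case $K=1$. Our policies build on JLR's Iterative Cautious Myopic and Uniform Elimination policies, and our parametric lower bounds adapt JLR's two-point arguments.

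Salem et al. (2021) study monotone decisions for several groups, but each group has its own unknown convex cost, so one group cannot experiment for another. Bekci et al. (2026) study transfer learning across stores in choice models. We know of no earlier regret analysis of several markdown paths that share a demand curve.

**Multi-armed Bandits:** We use the bump instances of Kleinberg (2005), which give the unconstrained rate $T^{(s+1)/(2s+1)}$. Sequences of exponents also arise under limits on batches (Perchet et al. 2016, Feng et al. 2022), switches (Simchi-Levi and Xu 2019) and streaming passes (Agarwal et al. 2022). From that literature we take the idea that each refinement of accuracy uses up one pass over the actions. In our problem, a pass receives only part of the traffic, the other zones lose revenue while it runs, and its own zone keeps losing revenue afterward. These costs produce different exponents.

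## 2. Model and Assumptions

Prices lie in $[\frac12,1]$. There are $T\ge4$ rounds and $K$ zones with known *shares* $0<\alpha_1\le\dots\le\alpha_K$ that sum to one.

In round $t$, the seller posts prices $x_t^1,\dots,x_t^K$, using all past observations and a random seed. A customer then arrives in zone $k$ with probability $\alpha_k$, independently of the past, and buys with probability $D(x_t^k)$. The seller observes the zone and the purchase decision. The markdown constraint is
$$x_1^k\ge x_2^k\ge\dots\ge x_T^k\qquad\text{for every }k.$$

Write $R(x)=xD(x)$ for the revenue function, $x^*$ for a maximizer, and $\Delta(x)=R(x^*)-R(x)$ for the *gap*.

**Definition 1 (Regret).** The *loss* of a price path is $\sum_{t}\sum_k\alpha_k\Delta(x_t^k)$, and the *regret* of a policy is its expected loss. We write $\mathrm{Reg}^*(\alpha,\mathcal F)$ for the infimum, over policies, of the worst-case regret on the family $\mathcal F$.

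Throughout, $\ell=\lceil\log_2T\rceil$. Constants may depend on the family, but never on $T$, $K$ or $\alpha$. A tilde hides powers of $\log T$.

### 2.1. Assumptions

**Finite dimension.** Let $\mathcal F=\{D(\cdot;\theta):\theta\in\Theta\}$, with $\Theta$ compact and $D$ continuous. We use the following consequences of JLR's Definition 4 and Assumptions 1–4.

- **(P1)** For any $d+1$ prices $x_0,\dots,x_d$ at mutual distance at least $h$, we have $\|\theta-\theta'\|\le Ch^{-d}\max_i|D(x_i;\theta)-D(x_i;\theta')|$.
- **(P2)** $|x^*(\theta)-x^*(\theta')|\le C\|\theta-\theta'\|$.
- **(P3)** $\Delta(x)\le C(x-x^*(\theta))^2$.

The *dimension* is the least $d$ for which (P1) holds.

**Infinite dimension.** Fix $s\ge1$ and $L>0$. Let $\mathcal S_s$ be the family of non-increasing demand functions for which $\Delta^{1/s}$ is $L$-Lipschitz. Let $\mathcal U_s\subset\mathcal S_s$ consist of those whose revenue is *unimodal*, that is, non-decreasing up to $x^*$ and non-increasing afterward.

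For $s=1$, the condition says that $R$ is Lipschitz. For $s=2$, it holds if $R$ extends to the real line with a bounded second derivative and the same maximum. In general it implies $\Delta(x)\le L^s|x-x^*|^s$, so it is a uniform version of JLR's $s$-sensitivity. It is close to the weak Lipschitz condition of Bubeck et al. (2011).

### 2.2. Measuring the Value of a Zoning

Put $p=2+1/s$. Suppose that we aim for regret $\rho T$ and know the optimal revenue to accuracy $e$. We can then afford to wait $\rho T/e$ rounds, in which zone $k$ sees about $\alpha_k\rho T/e$ customers. A sweep of the price range at accuracy $e'$ needs about $(e')^{-p}$ customers. This suggests the following definition.

**Definition 2 (Relay Index).** For $\rho>0$, let
$$\varphi_k(e)=\min\Big\{e,\ \Big(\frac{e}{\alpha_k\rho T}\Big)^{1/p}\Big\},\qquad e_0=1,\qquad e_k=\varphi_k(e_{k-1}).$$
Call $\rho$ *feasible* if, for all $k=1,\dots,K$,
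$$\alpha_ke_k\le\rho\quad\text{(for }\mathcal U_s\text{)},\qquad\qquad \alpha_ke_{k-1}\le\rho\quad\text{(for }\mathcal S_s\text{)}.$$
The *relay index* $\rho^*(\alpha,\mathcal F)$ is the least feasible $\rho$.

The index exists and lies in $(0,1]$. Indeed, each $e_k$ is continuous and non-increasing in $\rho$, and equals $1$ when $\rho\le1/T$.

## 3. Policies and Results

### 3.1. Zero-Dimensional Families

In dimension zero every price is informative, so a test zone has nothing special to find.

**Theorem 1.** *Every zero-dimensional family has $\mathrm{Reg}^*(\alpha,\mathcal F)=O(\log^2T)$. For $\mathcal F=\{1-\theta x:\theta\in[\frac12,1]\}$, we have $\mathrm{Reg}^*(\alpha,\mathcal F)=\Omega(\log^2T)$, uniformly in $K$ and $\alpha$.*

### 3.2. Finite-Dimensional Families

Here one zone does all the experimenting, and the others post an upper confidence bound on $x^*$. Define
$$G_d(a)=\max\big\{a^{-1},\ a^{\frac{d-1}{d+1}}\,T^{\frac d{d+1}}\big\}.$$

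**Theorem 2.** *Let $1\le d<\infty$. Every $d$-dimensional family satisfies*
$$\mathrm{Reg}^*(\alpha,\mathcal F)=\tilde O\big(\min_kG_d(\alpha_k)\big).$$
*There is a $d$-dimensional family such that, for all $K$ and $\alpha$,*
$$\mathrm{Reg}^*(\alpha,\mathcal F)=\Omega\big(\sqrt T+K^{-1}\min_kG_d(\alpha_k)\big).$$

The value $G_d(1)=T^{d/(d+1)}$ is JLR's rate, whereas $G_d(T^{-1/2})=\sqrt T$ for every $d$.

### 3.3. Infinite-Dimensional Families

The *Relay* policy sends the zones down the price range one at a time, smallest first. Each zone refines the set of candidate prices left by its predecessor. To *park* a zone is to freeze its price for the rest of the season.

**Algorithm 1 (Relay Policy).** The input is a feasible $\rho$. Set $S_0=[\frac12,1]$, and run stages $k=1,\dots,K$ until time runs out. During stage $k$, all zones with larger index post $\max S_{k-1}$.

1. If $e_k=e_{k-1}$, park zone $k$ at $\max S_{k-1}$, set $S_k=S_{k-1}$, and end the stage.
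2. Otherwise put $w=e_k^{1/s}$. Zone $k$ visits the prices $z_1=\max S_{k-1}$ and $z_{i+1}=\max\{x\in S_{k-1}:x\le z_i-w\}$, for as long as these exist. At $z_i$, it serves $\lceil e_k^{-2}\log T\rceil$ customers and records their mean revenue $\hat R_i$.
3. For $\mathcal U_s$ only, end the sweep as soon as $\hat R_i<\max_{j<i}\hat R_j-2e_k$.
4. Park zone $k$ at its last price. A visited index $i$ *survives* if $\hat R_i\ge\max_j\hat R_j-(L^s+2)e_k$. Set $S_k=S_{k-1}\cap\bigcup_{i\text{ survives}}[z_i-w,z_i]$. For $\mathcal U_s$, replace $S_k$ by its convex hull.

**Theorem 3 (Every Zoning).** *Let $\mathcal F$ be $\mathcal U_s$ or $\mathcal S_s$. There are constants $c,C>0$ such that, for all $T$, $K$ and $\alpha$,*
$$\frac{c\,T\rho^*(\alpha,\mathcal F)}{K^{3s+2}\log^{6s+2}T}\ \le\ \mathrm{Reg}^*(\alpha,\mathcal F)\ \le\ C\,K\,T\rho^*(\alpha,\mathcal F)\log T .$$
*The Relay policy attains the upper bound.*

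The bounds match up to logarithms whenever $K$ is at most a power of $\log T$. Optimizing over the shares answers Q1 and Q2.

**Theorem 4 (The Best $K$ Zones).** *Let $K\le\log T$, and put*
$$b=s\Big(1-\big(\tfrac{s}{s+1}\big)^{K}\Big)\ \text{ for }\mathcal U_s,\qquad b=s\Big(1-\big(\tfrac{2s}{2s+1}\big)^{K-1}\Big)\ \text{ for }\mathcal S_s.$$
*Then*
$$\inf_\alpha\mathrm{Reg}^*(\alpha,\mathcal F)=\tilde\Theta\big(T^{\frac{1+b}{1+2b}}\big).$$

For example, let $s=1$. With unimodality, a test zone of share $T^{-1/10}$ lowers the regret from $T^{3/4}$ to $T^{7/10}$. Without unimodality, a zone of share $T^{-1/5}$ lowers it from linear to $T^{4/5}$.

Let $\gamma$ be $\frac s{s+1}$ for $\mathcal U_s$ and $\frac{2s}{2s+1}$ for $\mathcal S_s$. The exponent in Theorem 4 exceeds $\frac{s+1}{2s+1}$ by $\Theta(\gamma^K)$. Hence
$$K=(1+o(1))\,\frac{\log\log T}{\log(1/\gamma)}$$
zones are necessary and sufficient to reach the unconstrained rate up to logarithms. Equal zones are far less effective.

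**Theorem 5 (Equal Zones).** *Let $K\le T$ and $\alpha_k=1/K$ for all $k$. Then*
$$\mathrm{Reg}^*(\alpha,\mathcal U_s)=\tilde\Theta\big(T^{\frac{s+1}{2s+1}}+K^{-\frac{s+1}{3s+1}}T^{\frac{2s+1}{3s+1}}\big),\qquad \mathrm{Reg}^*(\alpha,\mathcal S_s)=\tilde\Theta\big(T^{\frac{s+1}{2s+1}}+T/K\big).$$

For $s=1$, reaching $T^{2/3}$ thus takes about $T^{1/6}$ equal zones with unimodality and $T^{1/3}$ without it.

| Family | $K=1$ | $K=2$ | $K=3$ | Unconstrained |
|---|---|---|---|---|
| $d=0$ | $\log^2T$ | $\log^2T$ | $\log^2T$ | $\log T$ |
| $1\le d<\infty$ | $T^{d/(d+1)}$ | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |
| $\mathcal U_1$ | $T^{3/4}$ | $T^{7/10}$ | $T^{15/22}$ | $T^{2/3}$ |
| $\mathcal U_2$ | $T^{5/7}$ | $T^{19/29}$ | $T^{65/103}$ | $T^{3/5}$ |
| $\mathcal S_1$ | $T$ | $T^{4/5}$ | $T^{14/19}$ | $T^{2/3}$ |
| $\mathcal S_2$ | $T$ | $T^{7/9}$ | $T^{43/61}$ | $T^{3/5}$ |

**Table 1.** Tight regret with the best shares. The columns $K=2$ and $K=3$ are new. The first two rows are worst cases over families of that dimension, and polynomial rates omit logarithms.

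### 3.4. A Key Tool for Lower Bounds

Let $\mathcal H_t$ be generated by the seed and the first $t$ observations. The prices of round $t+1$ are $\mathcal H_t$-measurable. We use a standard change of measure.

**Lemma 1.** *Let two demand functions take values in $[\frac14,\frac34]$, with revenue functions $R$ and $R'$. Fix a policy and a stopping time $\tau\le T$, and suppose that on every path*
$$\sum_{t\le\tau}\sum_k\alpha_k\big(R(x_t^k)-R'(x_t^k)\big)^2\le M.$$
*Then the corresponding laws satisfy, for every $A\in\mathcal H_\tau$,*
$$|\mathbb P(A)-\mathbb P'(A)|\le4\sqrt M,\qquad \mathbb P(A)\log\frac1{\mathbb P'(A)}\le22M+\log2 .$$

*Proof.* At any price, the Bernoulli divergence is at most $\frac{16}3(D-D')^2\le22(R-R')^2$. By the chain rule, the divergence on $\mathcal H_\tau$ is at most $22M$. The two claims follow from Pinsker's inequality and data processing. ∎

## 4. Zero-Dimensional Families

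### 4.1. Upper Bound

Post the same price in all zones. By Theorem 2 of JLR, the Cautious Myopic policy then has regret $O(\log^2T)$ on every zero-dimensional family.

### 4.2. Lower Bound

We apply JLR's argument to the average price $\bar x_t=\sum_k\alpha_kx_t^k$, which is non-increasing. Here $x^*=1/(2\theta)$ and $\Delta(x)=\theta(x-x^*)^2$. By Jensen's inequality, the loss in round $t$ is at least $\frac12(\bar x_t-x^*)^2$.

Let $T$ be large. We may assume that the worst-case regret is at most $\log^2T$. Take $\theta_0=\frac34$, whose optimal price is $\frac23$. For $T^{1/4}\le t\le T^{1/2}$, put $u_t=c\sqrt{(\log T)/t}$, and let $\theta_t$ have optimal price $\frac23+2u_t$.

Let $A_t=\{\bar x_t\le\frac23+u_t\}$. Under $\theta_t$, this event forces loss at least $Tu_t^2/4$. Markov's inequality gives $\mathbb P_{\theta_t}(A_t)\le T^{-1/3}$.

Lemma 1 applies with $\tau=t$ and $M=O(c^2\log T)$. For a small constant $c$, it gives $\mathbb P_{\theta_0}(A_t)\le\frac12$. The regret under $\theta_0$ is therefore at least $\sum_tu_t^2/4=\Omega(\log^2T)$. This proves Theorem 1. ∎

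## 5. Finite-Dimensional Families

### 5.1. Upper Bound

Choose any zone as the test zone, and let $a$ be its share. Put
$$h=\frac{\min\{1,(a^2T)^{-1/(2d+2)}\}}{2d\ell},\qquad H=d\ell h\le\tfrac12,\qquad z_1=1.$$
In phase $j=1,2,\dots$, the test zone serves $2^j$ customers at each of the prices $z_j,z_j-h,\dots,z_j-dh$. At most $\ell$ phases begin.

Let $\hat\theta_j\in\Theta$ minimize the largest deviation from the $d+1$ empirical demands. By Hoeffding's inequality, with probability $1-O(1/T)$, all empirical demands in every completed phase $j$ are accurate to $\sqrt{2^{-j}\log T}$. The complementary event adds $O(1)$ to the regret. On the good event, (P1) and (P2) give
$$|x^*(\hat\theta_j)-x^*|\le w_j:=2C^2h^{-d}\sqrt{2^{-j}\log T}.$$
Thus $U_j=x^*(\hat\theta_j)+w_j$ lies in $[x^*,x^*+2w_j]$.

The other zones start at price $1$, and post $\min\{1,U_1,\dots,U_j\}$ during phase $j+1$. The test zone starts that phase at
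$$z_{j+1}=\min\big\{z_j-dh,\ \max\{U_j,\tfrac12+H\}\big\}.$$
Its steps of size $h$ total at most $H$. So its price never falls below $\frac12$, and on the good event it never falls below $x^*-H$. In phase $j+1$, its price is also at most $x^*+2w_j+H$.

By (P3), the loss per round in phase $j+1$ is $O(w_j^2+aH^2)$. That phase has expected length at most $(d+1)2^{j+1}/a$, and the first phase costs $O(1/a)$. The regret is therefore
$$O\big(\ell^2h^{-2d}/a+aH^2T\big)=O\big(\ell^{2d+2}G_d(a)\big).$$

### 5.2. Lower Bound

Write $u=1-x$, and define
$$R_0=\tfrac14-\kappa u^2,\qquad R_1=R_0+\frac\kappa4\cdot\frac{(4u)^d}{1+(4u)^d}.$$
For a small constant $\kappa>0$, both demand functions $R_i(x)/x$ are decreasing and take values in $[\frac14,\frac34]$. The function $R_0$ peaks at $1$ with zero derivative. The function $R_1$ peaks in the interior, because it equals $\frac14+\frac\kappa{16}$ at $x=\frac34$ and is at most $\frac14$ at both ends. Their difference is of order $u^d$. So the pair satisfies (P1)–(P3) and has dimension exactly $d$.

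Suppose that a policy has regret at most $rT$ on both. The two gap functions have a sum that is bounded away from zero, so the first round already gives $rT=\Omega(1)$. We may also assume that $r$ is below a small constant, since $G_d(\alpha_K)\le KT$. Put
$$\rho=16r/\kappa,\qquad t_0=\lceil512\,rT/\kappa\rceil\le T/2,\qquad \Phi_t=\sum_k\alpha_k(1-x_t^k)^2 .$$
The sequence $\Phi_t$ is non-decreasing. Let $A=\{\Phi_{t_0}\le\rho\}$.

Under $R_0$, the complement of $A$ forces loss at least $\kappa\rho T/2=8rT$. Hence $\mathbb P_0(A)\ge\frac78$.

On $A$, at least half of the traffic faces $u\le\sqrt{2\rho}$ in each of the first $t_0$ rounds. For small $r$, these prices have gap at least $\kappa/32$ under $R_1$. The loss is then at least $\kappa t_0/64\ge8rT$, so $\mathbb P_1(A)\le\frac18$.

Apply Lemma 1 with $\tau$ the last round $t\le t_0$ for which $\Phi_t\le\rho$, and $\tau=0$ if there is none. Since $A=\{\tau=t_0\}$ and $t_0=O(\rho T)$, we obtain
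$$\rho T\cdot\max\Big\{\sum_k\alpha_ku_k^{2d}:\ \sum_k\alpha_ku_k^2\le\rho,\ 0\le u_k\le1\Big\}=\Omega(1).$$
The maximum is at most $\rho$, which gives $\rho T=\Omega(\sqrt T)$. It is also at most $\sum_k\min\{\alpha_k,\alpha_k^{1-d}\rho^d\}$. So for some $k$, both $\rho T\alpha_k$ and $\rho^{d+1}T\alpha_k^{1-d}$ are $\Omega(1/K)$. This gives $\rho T=\Omega(G_d(\alpha_k)/K)$ and proves Theorem 2. ∎

## 6. Infinite-Dimensional Families

### 6.1. Upper Bound

Run the Relay policy with a feasible $\rho$. At most $T$ visits begin. By Hoeffding's inequality, with probability at least $1-2/T$, every completed visit in every stage $k$ satisfies $|\hat R_i-R(z_i)|\le e_k$. Call this event $\mathcal E$, and put $C_1=\big((2L^s+4)^{1/s}+L\big)^s$.

**Lemma 2.** *On $\mathcal E$, after each completed stage $k$, we have $x^*\in S_k$ and $\Delta\le C_1e_k$ on $S_k$. Zone $k$ is parked at a price whose gap is at most $C_1e_{k-1}$ for $\mathcal S_s$, and at most $C_1e_k$ for $\mathcal U_s$.*

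*Proof.* We use induction. The claims about $S_0$ are clear, and a stage with $e_k=e_{k-1}$ needs no argument.

In any other stage, $x^*\in S_{k-1}$ gives an index $i^*$ with $z_{i^*}-w<x^*\le z_{i^*}$. It satisfies $\Delta(z_{i^*})\le L^se_k$.

This index is visited. Indeed, an early stop at $i$ implies $R(z_i)<R(z_j)$ for some $z_j>z_i$. By unimodality, this forces $z_i<x^*$, and hence $i>i^*$.

On $\mathcal E$, the index $i^*$ survives, so $x^*\in S_k$. Comparing a survivor $i$ with $i^*$ gives $\Delta(z_i)\le(2L^s+4)e_k$. Since $\Delta^{1/s}$ is $L$-Lipschitz, we get $\Delta\le C_1e_k$ at all prices in $[z_i-w,z_i]$. For unimodal revenue, this bound passes to the convex hull.

The parking price lies in $S_{k-1}$, which proves the claim for $\mathcal S_s$. For $\mathcal U_s$, let $n\ge i^*$ be the last visited index. If $n=i^*$, we are done. Otherwise the sweep did not stop at $n-1\ge i^*$, so $\Delta(z_{n-1})\le(L^s+4)e_k$. Since $S_{k-1}$ is an interval, $z_n=z_{n-1}-w$. Hence $\Delta(z_n)\le C_1e_k$. ∎

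A nontrivial stage $k$ visits at most $2/w$ prices, so it needs at most $4e_k^{-p}\log T$ customers in zone $k$. Its expected length is at most
$$\frac{4e_k^{-p}\log T}{\alpha_k}=\frac{4\rho T\log T}{e_{k-1}}.$$
On $\mathcal E$, all unparked zones have gap at most $C_1e_{k-1}$ during this stage. They contribute at most $4C_1\rho T\log T$ to the regret.

By Lemma 2 and feasibility, each parked zone contributes at most $C_1\rho T$. The failure of $\mathcal E$ contributes at most $2$. Finally, $K\rho T\ge1$, because a feasible $\rho\le1/T$ must satisfy $\rho\ge\alpha_K\ge1/K$. The total is $O(K\rho T\log T)$, which is the upper bound in Theorem 3.

### 6.2. Lower Bound

An arbitrary policy may move its zones at the same time, at varying speeds and in a random order. We show that near a typical price, every good policy nevertheless obeys the constraints of a relay.

Let $2^m$ be the largest power of two not exceeding $T/2$. For $0\le i\le m$, *window* $i$ consists of the rounds in $(2^{i-1},2^i]$. There are at most $\ell$ windows.

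In the next lemma, $V_i$ will be the set of zones that visit a certain short price interval during window $i$. The number $v_i$ bounds the accuracy to which that interval has been explored.

**Lemma 3 (Visit Lemma).** *Suppose that a policy has regret at most $rT$ on $\mathcal F$, where $r>0$. Let $y=0$ if $\mathcal F=\mathcal U_s$, and let $y\in[0,1]$ be arbitrary if $\mathcal F=\mathcal S_s$. Let $Q\ge32\ell^2$ be a power of two, and put $\sigma=C_2Q^{3s+1}r$ for a suitable constant $C_2=C_2(s,L)$.*

*Then there are sets of zones $V_0,\dots,V_m$, with total shares $a_0,\dots,a_m$, such that the numbers*
$$v_i=\min\Big\{1,\ \min_{i'\le i}\,(a_{i'}2^{i'})^{-1/p}\Big\}$$
*satisfy the following.*

*(a) If $v_i\ge y$, then $2^iv_i\le\sigma T/4$.*

*(b) If $v_i\ge y$, then $a_iv_i\le\sigma$.*

*(c) For every $i$, $a_iy\le\sigma$.*

*If $Q\ge32K\ell^2$, the sets can also be taken pairwise disjoint.*

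Note that $v_0=1$. Since $2^m>T/4$, part (a) gives
$$v_m\ge y\quad\Longrightarrow\quad v_m\le\sigma.\tag{1}$$

*Proof.* **Step 1: the instances.** Divide $[\frac12,\frac34)$ into half-open *blocks* of width $1/Q$. For $j=0,\dots,\ell$, divide each block into half-open *cells of level $j$*, of width $w_j=Q^{-3}2^{-j}$. For a small constant $c\in(0,1)$, put
$$\varepsilon_j=cw_j^s,\qquad\eta=2^{-s}\varepsilon_0,\qquad\delta=\eta y/2 .$$
Choose $C_2=2^{s+4}/c$, so that $\sigma=16Qr/\eta$.

Fix a smooth even function $\chi$, non-decreasing on $[0,\infty)$, with $\chi(0)=0$, $\chi=1$ on $[1,\infty)$ and $|\chi'|\le2$. The *baseline* is
$$R_0(x)=\tfrac14+\delta\big(1-\chi(4(1-x))^s\big).$$
For a level-$j$ cell $I$ with midpoint $x_I$ and $\varepsilon_j\ge2\delta$, define
$$R_I(x)=R_0(x)+\varepsilon_j\big(1-\chi(2(x-x_I)/w_j)^s\big).$$

For $R_0$, we have $\Delta^{1/s}=\delta^{1/s}\chi(4(1-x))$. For $R_I$,
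$$\Delta^{1/s}=\begin{cases}\varepsilon_j^{1/s}\chi(2(x-x_I)/w_j),&x\le\frac34,\\[2pt] \big(\varepsilon_j-\delta+\delta\chi(4(1-x))^s\big)^{1/s},&x\ge\frac34.\end{cases}$$
Both functions are $8c^{1/s}$-Lipschitz. Also $\frac14\le R\le\frac14+c$ and $|R'|\le8sc$ for every instance.

For small $c$, all demand functions are therefore non-increasing with values in $[\frac14,\frac34]$, and all instances lie in $\mathcal S_s$. If $y=0$, they lie in $\mathcal U_s$. Under $R_I$, every price outside $I$ has gap at least $\varepsilon_j/2$.

**Step 2: an untested cell can be neither neglected nor passed.** Define the *exposure* of a set of prices $I$ by
$$n_t(I)=\sum_{t'\le t}\sum_k\alpha_k\mathbf 1\{x_{t'}^k\in I\}.$$
A level-$j$ cell $I$ is *untested* at round $t$ if $n_t(I)\le(Q\varepsilon_j)^{-2}$. Let $q_t(I)$ be the total share of the zones priced below $I$ in round $t$.

For $\varepsilon_j\ge2\delta$, let $A_I$ be the event that, at some round $t\le T/2$, the cell is untested and
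$$\varepsilon_j\,(t-n_t(I))>2QrT\qquad\text{or}\qquad\varepsilon_j\,q_t(I)>4Qr.\tag{2}$$
Under $R_I$, either inequality forces a loss above $QrT$. For the second, this is because the zones below $I$ stay there for at least $T/2$ rounds. Hence $\mathbb P_I(A_I)\le1/Q$.

Let $\tau$ be the last round at which $I$ is untested, or $0$ if there is none. This is a stopping time, since $n_{t+1}(I)$ is $\mathcal H_t$-measurable. Moreover $A_I\in\mathcal H_\tau$. Lemma 1 with $M=Q^{-2}$ gives
$$\mathbb P_0(A_I)\le5/Q.$$

**Step 3: choosing a typical price.** Run the policy on the baseline. For each $i\le m$ and each $n=0,\dots,\ell$, *mark* the least price $x$ such that the zones priced at most $x$ in round $2^i$ have total share at least $2^{-n}$. If $Q\ge32K\ell^2$, also mark all $K$ prices posted in each round $2^i$.

Draw a point uniformly from $[\frac12,\frac34)$, independently of the run. Let $B$ be its block and $I_j$ its cell of level $j$. Consider four requirements.

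1. No event $A_{I_j}$ with $\varepsilon_j\ge2\delta$ occurs. This fails with probability at most $5(\ell+1)/Q$.
2. The loss under the baseline is at most $QrT$. This fails with probability at most $1/Q$.
3. In every window and for every $j$, the exposure received by $I_j$ is at most $Q^2w_j$ times that received by $B$. Given the run and $B$, the cell $I_j$ is uniform among $1/(Qw_j)$ cells. By Markov's inequality, this fails with probability at most $\ell(\ell+1)/Q$.
4. The block $B$ contains no marked price. This fails with probability at most $4\ell(\ell+1)/Q$, plus $4K\ell/Q$ if the extra prices are marked.

These probabilities sum to less than one. Fix a run and a point that meet all four requirements. Let $V_i$ be the set of zones that post a price in $B$ during window $i$.

**Step 4: the inequalities.** Suppose that $v_i\ge y$. Let $j\ge0$ be least with $2^{-js}\le v_i$. Since $v_i\ge1/T$, we have $j\le\ell$. Also $\varepsilon_j\ge\eta v_i\ge2\delta$.

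By round $t=2^i$, the exposure of $B$ is at most $t$. It is also at most $\sum_{i'\le i}a_{i'}2^{i'}\le\ell v_i^{-p}$. Requirement 3 therefore gives
$$n_t(I_j)\le Q^2w_jt\le t/2$$
and, since $sp=2s+1$ and $\ell\le Q$,
$$\varepsilon_j^2\,n_t(I_j)\le Q^3w_j^{2s+1}v_i^{-p}=Q^{-6s}\big(2^{-js}/v_i\big)^p\le Q^{-2}.$$
So $I_j$ is untested at round $t$. By requirement 1, both inequalities in (2) fail.

The failure of the first gives $\eta v_i2^i/2\le2QrT$, which is (a).

For (b), first suppose that $a_i<2^{-\ell}$. Then $a_iv_i\le2^iv_i/T\le\sigma$ by (a). Otherwise, choose $n\le\ell$ with $a_i/2<2^{-n}\le a_i$. In round $t$, all zones of $V_i$ are priced in or below $B$, so the same holds for the marked price indexed by $(i,n)$. By requirement 4, that price is below $B$. Hence $q_t(I_j)\ge a_i/2$. The failure of the second inequality in (2) gives $\eta v_ia_i/2\le4Qr$, which implies (b).

For (c), the zones in $V_i$ spend at least $T/2$ rounds below $\frac34$, where the baseline gap is $\delta$. Requirement 2 gives $a_i\delta T/2\le QrT$, and so $a_iy\le\sigma$.

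Finally, suppose that the extra prices are marked. Then every zone of $V_i$ is below $B$ in round $2^i$, and it can never return. So the sets are disjoint. ∎

The next lemma shows that no order of visits is better than smallest first.

**Lemma 4 (Exchange).** *Any composition of distinct maps from $\varphi_1,\dots,\varphi_k$, evaluated at $1$, is at least $e_k$.*

*Proof.* Each map is non-decreasing and satisfies $\varphi_j(e)\le e$. So appending the missing maps cannot increase the value.

Write $f_j(e)=(e/(\alpha_j\rho T))^{1/p}$. Then
$$\varphi_j(\varphi_i(e))=\min\{e,\ f_i(e),\ f_j(e),\ f_j(f_i(e))\}.$$
For $i<j$,
$$\frac{f_j(f_i(e))}{f_i(f_j(e))}=\Big(\frac{\alpha_i}{\alpha_j}\Big)^{1/p-1/p^2}\le1.$$
Thus sorting the maps by adjacent swaps cannot increase the value either. The sorted composition gives $e_k$. ∎

**Proof of the lower bound in Theorem 3.** Consider a policy with regret at most $rT$. Take a power of two $Q\in[32K\ell^2,64K\ell^2]$, and put $\rho=K\sigma$. We show that $\rho$ is feasible. This gives $\rho^*=O(K^{3s+2}\ell^{6s+2}r)$, as required.

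Define $\varphi_k$ and $e_k$ using this $\rho$, and fix $k$. Apply Lemma 3 with disjoint sets, taking $y=0$ for $\mathcal U_s$ and $y=e_{k-1}$ for $\mathcal S_s$.

If $V_i$ is nonempty, let $k_i=\max V_i$. Then $\alpha_{k_i}\le a_i\le K\alpha_{k_i}$. If also $i\ge1$ and $v_{i-1}\ge y$, part (a) gives $a_i2^i\le\alpha_{k_i}\rho T/v_{i-1}$. Hence
$$v_i\ge\varphi_{k_i}(v_{i-1}).\tag{3}$$
If $V_i$ is empty and $i\geq 1$, then $v_i=v_{i-1}$.

The indices $k_i$ are distinct. Induction on $i$, using (3) and Lemma 4, shows that
$$V_0,\dots,V_i\subseteq\{1,\dots,k-1\}\quad\Longrightarrow\quad v_i\ge e_{k-1}\ge y.\tag{4}$$

If the hypothesis of (4) holds for $i=m$, then (1) gives $e_{k-1}\le\sigma\le\rho$. The $k$th feasibility condition follows for both families.

Otherwise, let $i$ be the first index for which $V_i$ contains a zone numbered $k$ or higher.

- For $\mathcal S_s$, part (c) gives $\alpha_ke_{k-1}\le a_iy\le\rho$.
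- For $\mathcal U_s$ with $i=0$, part (b) gives $\alpha_ke_k\le a_0v_0\le\rho$.
- For $\mathcal U_s$ with $i\ge1$, note that $\alpha_j\varphi_j(e)$ is non-decreasing in both $j$ and $e$. By (4), (3) and part (b),
$$\alpha_ke_k=\alpha_k\varphi_k(e_{k-1})\le\alpha_{k_i}\varphi_{k_i}(v_{i-1})\le a_iv_i\le\rho.$$

Since $k$ was arbitrary, $\rho$ is feasible. ∎

### 6.3. Optimal and Equal Zones

**Proof of Theorem 4.** Put $\rho_0=T^{-b/(1+2b)}$. By Theorem 3, it suffices to show that
$$\rho_0/K\le\inf_\alpha\rho^*(\alpha,\mathcal F)\le K\rho_0.$$
Set $b_0=0$ and
$$b_k=\frac{1+b_{k-1}}{p-1}\ \text{ for }\mathcal U_s,\qquad b_k=\frac{1+2b_{k-1}}{p}\ \text{ for }\mathcal S_s.$$
Both sequences increase. Solving the recursions gives $b=b_K$ for $\mathcal U_s$ and $b=b_{K-1}$ for $\mathcal S_s$.

*Lower bound.* Let $\rho$ be feasible for some $\alpha$, and put $A=\max\{1,\rho^2T\}$. If $e_k<e_{k-1}$, then $e_k^p=e_{k-1}/(\alpha_k\rho T)$. Substituting the feasibility bound on $\alpha_k$ gives
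$$e_k^{p-1}\ge e_{k-1}/A\ \text{ for }\mathcal U_s,\qquad e_k^p\ge e_{k-1}^2/A\ \text{ for }\mathcal S_s.$$
By induction, $e_k\ge A^{-b_k}$ for all $k$. Since $\alpha_K\ge1/K$, the last feasibility condition gives $K\rho\ge A^{-b}$. Whether $A=1$ or $A=\rho^2T$, this implies $\rho\ge\rho_0/K$.

*Upper bound.* Now put $A=\rho_0^2T$ and $\bar e_k=A^{-b_k}$, so that $A^{-b}=\rho_0$. Choose
$$\alpha_k=\frac{\rho_0}{Z\bar e_k}\ \text{ for }\mathcal U_s,\qquad\alpha_k=\frac{\rho_0}{Z\bar e_{k-1}}\ \text{ for }\mathcal S_s,$$
where the normalizing constant $Z$ lies in $[1,K]$. Take $\rho=K\rho_0$.

If $e_{k-1}\le\bar e_{k-1}$, then $e_k^p$ is at most $\bar e_{k-1}\bar e_k/A$ for $\mathcal U_s$, and at most $\bar e_{k-1}^2/A$ for $\mathcal S_s$. In both cases this bound equals $\bar e_k^{\,p}$. So $e_k\le\bar e_k$ for all $k$, and $\rho$ is feasible. ∎

**Proof of Theorem 5.** *Upper bound.* Let $\rho_0T$ be the claimed rate, so that $\rho_0^pT\ge1$. Merge the zones into groups of $1,1,2,4,\dots$ zones, and add any remainder to the last group. There are $O(\log T)$ groups. Their shares satisfy $\beta_1=1/K$ and $\beta_{j-1}\le\beta_j\le6\beta_{j-1}$.

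Run the recursion of Definition 2 on $\beta$ with $\rho=6\rho_0$. We claim that $e_j\le\rho_0/\beta_j$ for all $j\ge1$. For $j=1$, this follows from $\rho_0^{p+1}K^{p-1}T\ge1$ for $\mathcal U_s$, and from $K\rho_0\ge1$ for $\mathcal S_s$. For $j\ge2$, induction gives
$$e_j^p\le\frac1{6\beta_{j-1}\beta_jT}\le\frac1{\beta_j^2T}\le\Big(\frac{\rho_0}{\beta_j}\Big)^p.$$
Hence $\rho$ is feasible for $\mathcal U_s$. For $\mathcal S_s$, we have $\beta_1e_0\le\rho_0$ and $\beta_je_{j-1}\le6\rho_0$, so $\rho$ is again feasible. Now apply the upper bound of Theorem 3 to $\beta$.

*Lower bound.* Apply Lemma 3 with $Q=O(\ell^2)$, so that $\sigma=\tilde O(r)$. We do not need disjoint sets here.

First take $y=0$. Since $v_m\ge T^{-1/p}$, (1) gives $\sigma\ge T^{-s/(2s+1)}$. This is the first term for both families.

For the second term for $\mathcal U_s$, we may assume that $v_m<1$, since otherwise $\sigma\ge1$. Let $i\ge1$ be the first index with $v_i<1$. Then $a_i\ge1/K$ and $v_i=(a_i2^i)^{-1/p}$. Part (a) at $i-1$ gives $2^i\le\sigma T$. Part (b) then gives
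$$\sigma\ge a_i^{1-1/p}(\sigma T)^{-1/p},\qquad\text{so}\qquad\sigma\ge K^{-\frac{s+1}{3s+1}}\,T^{-\frac s{3s+1}}.$$

For the second term for $\mathcal S_s$, take $y=1$. If some $V_i$ is nonempty, part (c) gives $\sigma\ge1/K$. If all are empty, then $v_m=1$, and (1) gives $\sigma\ge1$. ∎
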